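# DETECTING A POWER OF A RANDOM ORTHOGONAL MATRIX BY FOLLOWING THE NORTH POLE

Claude

*Autonomous unpublished manuscript*

*Abstract*

Let $\Gamma$ be a Haar distributed $p\times p$ orthogonal matrix. In low dimensions, the image of the north pole under $\Gamma^k$ is visibly non-uniform, but for fixed $k$ the effect fades as $p$ grows. Suppose that a matrix $G$ is known to be either $\Gamma$ or $\Gamma^k$, and that we may apply $G$ or its transpose to vectors of our choice, each choice depending on the earlier answers. How many products are needed to decide which it is? For $k\ge2$ and $k=o(p)$, we show that the answer is $(p/k)^{2/3}$, up to a power of $\log p$. The orbit of the north pole gives a consistent test once its length is of larger order than $(p/k)^{2/3}$. With $(p/k)^{2/3}(\log p)^{-A}$ products, where $A$ is an absolute constant, no procedure does asymptotically better than guessing. By contrast, the images of $o(p/k^2)$ vectors chosen in advance are asymptotically useless. The lower bounds come from an exact identity, which expresses the observations under either hypothesis as a complex reweighting of observations on a matrix built from unitary blocks.

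## 1. Introduction

Let $\Gamma$ have the Haar distribution on the group $\mathcal O_p$ of $p\times p$ orthogonal matrices, and let $x_0=(1,0,\dots,0)'$ be the north pole. Simulations in Marzetta et al (2002) show that, when $p=3$, the points $\Gamma^2x_0$ and $\Gamma^3x_0$ are not uniform on the sphere. Eaton and Muirhead (2009) called the study of
$$U_k=x_0'\Gamma^kx_0$$
the north pole problem, and found the law of $U_k$ for $k=2,3$ and all $p\ge3$. Schröder and Timme (2021) explained the case $k=2$ geometrically. Both papers observe that the effect disappears as $p\to\infty$. Yet $\Gamma^k$ remains very different from a Haar matrix, since its eigenvalues are those of several independent smaller matrices (Rains (2003)). We ask how much of the action of $\Gamma^k$ must be seen before this difference shows.

To be precise, let $G$ be an unknown orthogonal matrix. At each step, an *$r$-step procedure* chooses a unit vector $u$ and observes, exactly, either $Gu$ or $G'u$. The choices are measurable functions of the earlier answers and of some independent randomization. The list of all choices and answers is the *record*. One such procedure follows the north pole, and observes $Gx_0,G^2x_0,\dots,G^rx_0$. Below, $\mathcal L(\cdot)$ denotes a probability law and TV is total variation distance.

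**Theorem 1.1:** Let $p\to\infty$, with integers $k=k(p)\ge2$ and $r=r(p)\ge1$, and suppose $k=o(p)$.

(a) If $r/(p/k)^{2/3}\to\infty$, there is a test of $G=\Gamma$ against $G=\Gamma^k$, based on $Gx_0,\dots,G^rx_0$, whose two error probabilities tend to zero.

(b) There is an absolute constant $A$ such that, if $r\le(p/k)^{2/3}(\log p)^{-A}$, then the TV distance between the laws of the record under $G=\Gamma$ and $G=\Gamma^k$ tends to zero, uniformly over all $r$-step procedures.

(c) If $k^2r/p\to0$ and $X$ is a nonrandom $p\times r$ matrix with orthonormal columns, then $\mathrm{TV}(\mathcal L(\Gamma X),\mathcal L(\Gamma^kX))\to0$.

Thus following the north pole is optimal, apart from a logarithmic factor. For example, one orbit of length $p^{0.7}$ separates $\Gamma^2$ from $\Gamma$, while any $o(p)$ preassigned columns of the matrix do not.

The exponent $2/3$ can be anticipated as follows. For $m$ small compared with $p$, the variable $U_m^2$ has mean close to $1/p+m/p^2$. Replacing $\Gamma$ by $\Gamma^k$ therefore shifts $\sum_{j\le r}(x_0'G^jx_0)^2$ by an amount of order $kr^2/p^2$, while this sum fluctuates on the scale $\sqrt r/p$. The main work is to show that no other way of choosing the vectors does appreciably better.

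Section 2 contains the exact identity behind (b) and (c). It reduces both statements to questions about a Haar unitary matrix that has been revealed on an $r$-dimensional subspace. Section 3 gives the estimates needed when this subspace is chosen adaptively, and Theorem 1.1 is proved in Section 4.

The closest earlier result known to us concerns permutations. Minaud and Seurin (2015) showed that distinguishing a fixed power of a random permutation of $N$ points from a random permutation takes order $N$ queries, even adaptively and with inverse queries. Theorem 1.1 shows that the orthogonal group behaves differently. For symmetric matrices with Haar eigenvectors, Chewi et al (2023) give a general reduction from adaptive procedures to block Krylov methods. Their reduction requires $r^2<p$, whereas (b) reaches well beyond this range when $k$ is fixed.

## 2. A Reweighting Theorem

We use a classical decomposition (Kashiwara and Vergne (1978), Howe (1995)). For $2m\le p$, the space of polynomials on $p\times m$ matrices is the tensor product of the $\mathcal O_p$-invariants and the harmonics. The invariants are freely generated by the inner products of the columns. Under $\mathcal O_p\times GL_m$, the harmonics are the sum of irreducibles $\mathcal V_\lambda\otimes\mathcal W_\lambda$, one for each partition $\lambda$ with at most $m$ parts. Here $\mathcal V_\lambda$ is trivial only for the empty partition, and the character of $\mathcal W_\lambda$ is the Schur polynomial $s_\lambda$. If $\chi_\lambda$ is the character of $\mathcal V_\lambda$, then for $|z_a|<1$,
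$$\prod_{a=1}^m\det(I-z_ag)^{-1}=\prod_{a\le b}(1-z_az_b)^{-1}\sum_\lambda\chi_\lambda(g)s_\lambda(z).\tag{2.1}$$
The facts about Schur polynomials used below are in Macdonald (1995), Chapter I.

**Lemma 2.1:** Let $2r\le p$, and let $\eta$ be a finite complex measure on $\mathcal O_p$ that is invariant under conjugation. Suppose
$$\int\prod_{a=1}^r\det(I-z_ag)^{-1}\,d\eta(g)=0\quad\text{whenever all }|z_a|<1.$$
Then the image of $\eta$ under the record of any $r$-step procedure is zero.

**Proof:** Let $\mathcal P_m$ be the span of the functions $g\mapsto\prod_{a=1}^m(v_a'gu_a)^{e_a}$, where $u_a,v_a\in R^p$ and the $e_a$ are nonnegative integers. These are matrix coefficients of the representation on polynomials in $m$ vectors. By (2.1), $\int\chi_\lambda\,d\eta=0$ when $\lambda$ has at most $r$ parts. By Schur's lemma, $\eta$ then annihilates all matrix coefficients of these $\mathcal V_\lambda$, and hence annihilates $\mathcal P_r$.

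Fix the randomization and let $\omega_t$ be the record after $t$ steps. We claim that $\int\varphi(\omega_t)F\,d\eta=0$ for all bounded measurable $\varphi$ and all $F\in\mathcal P_{r-t}$. This has just been shown for $t=0$. Assume it for some $t<r$, and let $\alpha$ be the next answer.

For fixed $v$ and $e$, the functions $(v'gu)^e$ and $(v'g'u)^e$ lie in a finite dimensional subspace of $\mathcal P_1$, with coordinates that are polynomials in $u$. The chosen $u$ is a function of $\omega_t$, so
$$\int\varphi(\omega_t)(v'\alpha)^eF\,d\eta=0,\qquad F\in\mathcal P_{r-t-1}.$$
The functions $(v'\alpha)^e$ span the polynomials in $\alpha$. Therefore $F\,d\eta$ has zero image under $(\omega_t,\alpha)$, which is the claim for $t+1$. The case $t=r$ proves the lemma.

Now assume $2kr\le p$, and set
$$n=\lfloor p/2\rfloor-(k-1)r,\qquad\epsilon=p-2\lfloor p/2\rfloor.$$
Take independent Haar matrices as follows: $\Delta_1$ is $n\times n$ unitary, $\Delta_2,\dots,\Delta_k$ are $r\times r$ unitary, and $V\in\mathcal O_p$. Regarding each unitary matrix as a real matrix of twice the size, let
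$$G_*=V(\Delta_1\oplus\cdots\oplus\Delta_k\oplus I_\epsilon)V'.$$
The use of independent unitary blocks was suggested by Rains (2003), although his theorem is not needed here.

For $d\in\{1,k\}$ and a matrix $M$ with eigenvalues $z_a$, define
$$h_d(M)=\prod_{a<b}(1-z_az_b)^{2k-d}\prod_a(1-z_a)^{k+\epsilon-1-\lfloor d/2\rfloor}(1+z_a)^{k-\lceil d/2\rceil}.\tag{2.2}$$
The exponents are nonnegative integers, so $h_d$ is a polynomial in the entries of $M$. Zero eigenvalues contribute nothing. If all $|z_a|<1$, then with $m_j=\operatorname{tr}M^j$ and $\kappa=k-d/2$,
$$h_d(M)=\exp\Bigl\{-\kappa\sum_{j\ge1}m_j^2/j\Bigr\}H(M),\qquad H(M)=\det(I-M)^{\epsilon-1/2}\det(I-(-1)^dM)^{-1/2}.\tag{2.3}$$

Run a given procedure on $G_*$. Let $\mathcal F_0$ be generated by $V,\Delta_2,\dots,\Delta_k$ and the randomization. Given $\mathcal F_0$, each step requires one product $\Delta_1u$ or $\Delta_1^*u$, with $u\in C^n$ already known. We keep track of the revealed part of $\Delta_1$ by partial isometries $T_t$ of rank $t$, starting from $T_0=0$. Write
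$$K_t=I-T_t^*T_t,\qquad P_t=I-T_tT_t^*.$$
To find $\Delta_1u$ at step $t$, choose a unit vector $x$ in the range of $K_{t-1}$ such that $K_{t-1}u$ is a multiple of $x$. Reveal $y=\Delta_1x$, and put
$$T_t=T_{t-1}+yx^*.\tag{2.4}$$
To find $\Delta_1^*u$, do the same with $\Delta_1^*$ and $T_{t-1}^*$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $T_1,\dots,T_t$.

By invariance and induction, given $\mathcal F_t$, the matrix $\Delta_1-T_t$ is a uniformly distributed isometry from the range of $K_t$ onto the range of $P_t$. In particular, $y$ in (2.4) is uniform on the unit sphere of the range of $P_{t-1}$. This conditioning property is standard; for real versions see Eaton and Muirhead (2008), Lu (2021), and Dereziński et al (2026).

**Theorem 2.2:** Suppose $2kr\le p$. For any $r$-step procedure, any measurable set $\mathcal B$ of records, and $d\in\{1,k\}$,
$$\Pr(\text{record of }\Gamma^d\in\mathcal B)=E\bigl[h_d(T_r)\,1\{\text{record of }G_*\in\mathcal B\}\bigr].\tag{2.5}$$
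Consequently, the TV distance between the records of $\Gamma$ and $\Gamma^k$ is at most
$$E|h_1(T_r)-1|+E|h_k(T_r)-1|.\tag{2.6}$$

**Proof:** We have $\det(I-z\Gamma^d)=\prod_{y^d=z}\det(I-y\Gamma)$. Apply (2.1) to the $dr$ roots of $z_1,\dots,z_r$ and take expectations. Only the empty partition survives, and multiplying out over the roots gives
$$E\prod_a\det(I-z_a\Gamma^d)^{-1}=\prod_{a,b}(1-z_az_b)^{-d/2}\prod_a\bigl[(1-z_a)(1-(-1)^dz_a)\bigr]^{-1/2}.\tag{2.7}$$

Next let $\Delta$ be Haar unitary of size at least $r$. Let $F$ be a symmetric function of its eigenvalues, analytic near the closed polydisc. The Cauchy identity and the orthonormality of Schur polynomials give the reproducing formula
$$E\Bigl[F(\Delta)\prod_a\det(I-z_a\bar\Delta)^{-1}\Bigr]=F(z_1,\dots,z_r,0,\dots,0).$$
The real form of $\Delta$ has the eigenvalues of both $\Delta$ and $\bar\Delta$. Use the formula with $F=\prod_a\det(I-z_a\Delta)^{-1}$ in each block, including the factor $h_d$ in the first block. The result is
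$$E\Bigl[h_d(\Delta_1)\prod_a\det(I-z_aG_*)^{-1}\Bigr]=h_d(z)\prod_{a,b}(1-z_az_b)^{-k}\prod_a(1-z_a)^{-\epsilon}.$$
By (2.3), this equals (2.7). Lemma 2.1 now gives (2.5) with $h_d(\Delta_1)$ in place of $h_d(T_r)$.

Finally, the record is $\mathcal F_r$-measurable, and the conditional law of $\Delta_1-T_r$ is unchanged on multiplication by a scalar of modulus one. Since $h_d$ is a polynomial, $E[h_d(\Delta_1)\mid\mathcal F_r]=h_d(T_r)$. This completes the proof.

## 3. Traces of the Revealed Matrix

Throughout this section $p$ is large, $r\le p^{2/3}$, $p/3\le n\le p/2$, and
$$\ell=2\lceil100r\log p\rceil.$$
The letters $c$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $|a|\le(\log p)^Cb$. Thus $\ell\lesssim r$. The Euclidean norm of a vector or matrix is $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm for normalized measure on the unit circle. We often use the fact that the Dirichlet kernels $\sum_{j=1}^iz^j$, $i\le\ell$, have $L^1$ norm $\lesssim1$.

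We begin with a deterministic lemma. The function $\Theta$ in it is essentially the characteristic function of Sz.-Nagy and Foias (1970).

**Lemma 3.1:** Let $T$ be a partial isometry of rank at most $r$ with all eigenvalues in the open unit disc. Put $K=I-T^*T$, $P=I-TT^*$, $R(z)=(I-zT)^{-1}$ and $\Theta(z)=KR(z)P$.

(i) $\|\Theta(z)\|_{\rm op}\le1$ for $|z|\le1$. Also $|g(T)y|\le\|g\|_2|y|$ for every polynomial $g$ and every $y=Py$.

(ii) Let $f=\sum_{j=1}^\ell ja_jz^j$. If all partial sums of $\sum a_jz^j$ are bounded by $M$ on the unit circle, then $|f(T)P|\le4\sqrt{r\ell}\,M$.

(iii) For any $f=\sum_{j=1}^\ell q_jz^j$, the operator norm of $\Lambda(z)=Pf(T)^*R(z)P$ has $L^2$ norm $\lesssim\|f\|_2$.

**Proof:** If $y=Py$, then $y$ is orthogonal to the range of $T$. For $v=R(z)y$ we have $v=y+zTv$, so
$$|v|^2\le|y|^2+|Tv|^2=|y|^2+|v|^2-|Kv|^2.$$
This is the first part of (i). If $g=g(0)+zg_1$, the same orthogonality gives $|g(T)y|^2\le|g(0)|^2|y|^2+|g_1(T)y|^2$, and induction gives the second part.

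For (ii), let $g$ be a polynomial. The numbers
$$|T^ig(T)P|^2=|g(T)T^i|^2-|g(T)T^{i+1}|^2,\qquad i\ge1,$$
decrease with $i$. Their sum is at most $|g(T)T|^2\le r\|g\|_\infty^2$, by von Neumann's inequality. Hence $|T^ig(T)P|\le\sqrt{r/i}\,\|g\|_\infty$. Now write $f=\sum_{i=1}^\ell z^ig_i$, where $g_i=\sum_{j\ge i}a_jz^{j-i}$ has $\|g_i\|_\infty\le2M$, and sum over $i$.

For (iii), let $\Theta_b=KT^bP$. Repeated use of $T^*T=I-K$, together with $PT=0$ and $T^*P=0$, gives
$$PT^{*a}T^iP=\delta_{ai}P-\sum_{j=1}^{\min(a,i)}\Theta_{a-j}^*\Theta_{i-j}.$$
Multiply by $\bar q_az^i$ and sum. With $\bar f=\sum\bar q_az^a$, we obtain
$$\Lambda=\bar fP-\Xi\Theta,\qquad\Xi(z)=\sum_{j=1}^\ell z^j\sum_b\bar q_{b+j}\Theta_b^*.$$
On the unit circle, $\Xi$ is the convolution of $\bar f\Theta^*$ with a Dirichlet kernel. Part (i) and Minkowski's inequality complete the proof.

Consider one step (2.4). We drop the subscript $t-1$, and use a superscript $+$ for time $t$. Put
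$$\vartheta(z)=x^*R(z)P,\qquad s(z)=\vartheta(z)y,\qquad\sigma(z)=-\log(1-zs(z))=\sum_{j\ge1}\sigma_jz^j.$$
By Lemma 3.1, $|\vartheta|\le1$ on the closed disc. The formulas for a rank one perturbation give
$$\det(I-zT^+)=(1-zs)\det(I-zT),\qquad R^+=R+\frac{zRyx^*R}{1-zs}.\tag{3.1}$$
For $|s|$ to reach $1$, the vector $y$ must be a multiple of some $\vartheta(z)^*$, and this has probability zero. By induction, all eigenvalues of every $T_t$ lie in the open disc almost surely.

With $m_j(t)=\operatorname{tr}T_t^j$, (3.1) shows that $m_j^+=m_j+j\sigma_j$. Define
$$Q_t=\sum_{j\le\ell}\frac{m_j(t)^2}j,\qquad D_t=\sum_{j\le\ell}\frac{|m_j(t)|^2}j,\qquad L_t=\max_{t'\le t}\ \max_{i\le\ell}\ \Bigl\|\sum_{j\le i}\frac{m_j(t')}jz^j\Bigr\|_\infty.$$
We write $L$ for $L_r$. Expanding $\bar m_j$ as a sum over the nonzero eigenvalues and using the maximum principle gives
$$D_t\le rL_t.\tag{3.2}$$

Let $f_t=\sum_{j\le\ell}q_j(t)z^j$, where $q_j=m_j$ when we study $Q$, and $q_j=\bar m_j$ when we study $D$. Put $\mathcal E_t=|f_t(T_t)P_t|^2$. Then
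$$\|f_t\|_1\lesssim r,\qquad\|f_t\|_2\lesssim rL_t,\qquad\|f_t\|_2^2\lesssim r^2L_t,\qquad\mathcal E_t\lesssim r^2L_t^2.\tag{3.3}$$
The first bound holds because $f_t$ is a sum of at most $r$ dilated Dirichlet kernels. The others follow from Parseval's identity, (3.2) and Lemma 3.1(ii), respectively.

A step that uses $\Delta_1^*$ is a step of the form (2.4) for $T^*$. Passing to $T^*$ conjugates the $m_j$ and does not change $L_t$. It also does not change $\mathcal E_t$, because
$$|f(T)P|^2=|f(T)|^2-|Tf(T)|^2=|Kf(T)|^2.$$
All the estimates below therefore apply to both kinds of step, and we write them only for (2.4). The random unit vector revealed at step $t$ is denoted by $y_t$.

Let $\gamma=\vartheta\Lambda$, with $\Lambda$ formed from $f=f_{t-1}$. Define $\nu_t$ to be the largest of
$$\|s\|_\infty,\qquad|f(T)y|\,/\,|f(T)P|,\qquad\|\gamma y\|_2/\|\gamma\|_2,$$
over both choices of $f$, with $0/0=0$. Finally, let
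$$S=\sum_{t\le r}\nu_t^2,\qquad\mathcal A=\{S\le1/4\}.$$

**Lemma 3.2:** The following bounds hold for every procedure.

(i) $E[e^{2\operatorname{Re}(a\sigma(z))}\mid\mathcal F_{t-1}]\le e^{C|a|^2/p}$ for $|z|\le1$ and complex $a$ with $|a|\le p/16$.

(ii) $E\exp\{pL^2/(r\log^{B_1}p)\}\le2$ for an absolute constant $B_1$.

(iii) $E[e^{cp\nu_t^2}\mid\mathcal F_{t-1}]\le p^C$. Consequently $\Pr(\mathcal A^c)\le e^{-cp/8}$, and $Ee^{bS}\le e^{Cbr(\log p)/p}$ for $0\le b\le cp$.

**Proof:** The vector $y$ is uniform on a complex sphere in dimension $N=n-t+1\ge p/4$. For a row vector $u$ with $|u|\le1$, the variable $uy$ is rotationally symmetric, and $E|uy|^{2j}\le j!/(N)_j$. As in Bourgade et al (2008), the binomial series and Gauss's summation give
$$E|(1-zs)^{-a}|^2\le\sum_j\frac{(|a|)_j^2}{j!\,(N)_j}=\prod_{i\ge0}\Bigl(1+\frac{|a|^2}{(N+i)(N-2|a|+i)}\Bigr).$$
This proves (i).

For (ii), fix $t'$, $i$ and $z$, and let $Y=\sum_{j\le i}m_j(t')z^j/j$. Each increment of $Y$ is an integral of $\sigma$ against a Dirichlet kernel. By (i) and Jensen's inequality,
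$$Ee^{\operatorname{Re}(aY)}\le\exp\{Cr|a|^2(\log p)^2/p\},\qquad|a|\le cp/\log p.$$
Since $|Y|\le r(1+\log\ell)$ always, this range of $a$ suffices to give
$$\Pr(|Y|>u)\le4\exp\{-cpu^2/(r\log^2p)\}\qquad\text{for all }u>0.$$
By Bernstein's inequality for polynomials, $7\ell$ equally spaced values of $z$ determine the supremum within a factor 2. A union bound gives $E\exp\{cpL^2/(r\log^2p)\}\le p^C$, and Jensen's inequality gives (ii).

For (iii), the moment bound above shows that $Ee^{N|uy|^2/2}\le2$. By convexity, the same holds with $|uy|^2$ replaced by $y^*My$, where $M\ge0$ has trace at most one. This handles the two ratios in the definition of $\nu_t$.

On the unit circle, each real coordinate of $\vartheta$ is bounded by one and is a ratio of trigonometric polynomials of degree at most $r$. Its total variation is thus at most $Cr$. The curve traced by $\vartheta$ therefore has a $1/p$-net with at most $p^4$ points, and this handles $\|s\|_\infty$. It follows that $Ee^{cpS}\le p^{Cr}$, and the inequalities of Markov and Jensen complete the proof.

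Write $f=z\phi$, and define the $\mathcal F_{t-1}$-measurable row vector
$$w_t=x^*\phi(T)P.$$
This vector determines the first order change in $Q$ or $D$ at step $t$. A single $|w_t|^2$ may be as large as $\|f\|_2^2$. The next lemma shows that the sum of all $r$ of them is still essentially bounded by $r^2L^2$, whatever the procedure.

**Lemma 3.3:** For either choice of $f$, there are $\mathcal F_{t-1}$-measurable row vectors $v_t$ with $|v_t|\lesssim r^2L_{t-1}$ such that, on $\mathcal A$,
$$\sum_t|w_t|^2\le(\log p)^Cr^2(L^2+S)+\operatorname{Re}\sum_tv_ty_t.\tag{3.4}$$

**Proof:** Consider one step, with $\nu=\nu_t\le1/2$ and $w=w_t$. For a polynomial $g$ and a power series $\Phi$, write $[g,\Phi]=\sum_jg_j\Phi_j$. Then $g(T)=[g,R]$ and $|[g,\Phi]|\le\|g\|_2\|\Phi\|_2$. On the unit circle,
$$|(1-zs)^{-1}-1|\le2\nu,\qquad|\sigma|\le2\nu,\qquad|\sigma-zs|\le\nu^2.\tag{3.5}$$
In particular $\delta=\phi^+-\phi$ satisfies $\|\delta\|_2\le2\ell\nu$.

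Let $F=\phi(T)$ and $F^+=\phi^+(T^+)$. We have $f^+(T^+)=TF^++yx^*F^+$, and these two terms have orthogonal ranges. Since $P^+=P-yy^*$,
$$\mathcal E^+=|TF^+P|^2+|x^*F^+P|^2-|x^*F^+y|^2-|TF^+y|^2.\tag{3.6}$$
We treat the last three terms first. By (3.1),
$$x^*F^+P=\Bigl[\phi^+,\frac{\vartheta}{1-zs}\Bigr],\qquad x^*F^+y=\Bigl[\phi^+,\frac s{1-zs}\Bigr],\qquad F^+y=\Bigl[\phi^+,\frac{Ry}{1-zs}\Bigr].$$
As $w=[\phi,\vartheta]$, (3.3) and (3.5) give
$$|x^*F^+P-w|+|x^*F^+y|\lesssim r(1+L)\nu.$$
Also $F^+y=g(T)y$, where $g_i=\sum_j\phi^+_{i+j}\beta_j$ and $\sum\beta_jz^j=(1-zs)^{-1}$. By (3.5), $\|g-\phi^+\|_2\le2\nu\|\phi^+\|_2$. Lemma 3.1(i) then gives
$$|TF^+y|\le|f(T)y|+\|g-\phi\|_2\lesssim r(1+L)\nu.$$
The last three terms in (3.6) therefore sum to at least $\frac12|w|^2-(\log p)^Cr^2(1+L)^2\nu^2$.

For the first term, convexity gives
$$|TF^+P|^2\ge\mathcal E+2\operatorname{Re}\langle T(F^+-F)P,\,f(T)P\rangle,\qquad F^+-F=\delta(T)+[\phi^+,R^+-R].$$

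The polynomial $z\delta$ has coefficients $j\sigma_j$, or their conjugates. Split $\sigma$ into $zs$ and $\sigma-zs$, and apply Lemma 3.1(ii) to each part. The contribution of $\delta(T)$ to the inner product is then a real-linear function of $y$, with norm $\lesssim r\sqrt{\mathcal E}\lesssim r^2L_{t-1}$, plus an error $\lesssim r^2L\nu^2$.

Since $zTR=R-I$ and $f(T)^*y=0$, (3.1) shows that the remaining contribution is
$$\Bigl[\phi^+,\frac{\gamma y}{1-zs}\Bigr]=[\phi,\gamma y]+\Bigl[\delta,\frac{\gamma y}{1-zs}\Bigr]+\Bigl[\phi,\frac{zs\,\gamma y}{1-zs}\Bigr].$$
By Lemma 3.1(iii), $\|\gamma\|_2\lesssim\|f\|_2$. The first term on the right is thus linear in $y$, with norm $\lesssim\|f\|_2^2\lesssim r^2L_{t-1}$. Since $\|\gamma y\|_2\le\nu\|\gamma\|_2$, the other two terms are $\lesssim(r\|f\|_2+\|f\|_2^2)\nu^2\lesssim r^2L\nu^2$.

Collecting these bounds, we find $v_t$ of the stated size such that
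$$|w_t|^2\le2(\mathcal E_t-\mathcal E_{t-1})+\operatorname{Re}(v_ty_t)+(\log p)^Cr^2(1+L)^2\nu_t^2.$$
Sum over $t$ and use $\mathcal E_r\lesssim r^2L^2$. On $\mathcal A$ we have $(1+L)^2S\le2S+L^2$. This completes the proof.

**Lemma 3.4:** There is an absolute constant $B_2$ such that, for $0\le b\le pr^{-3/2}(\log p)^{-B_2}$,
$$E[e^{b|Q_r|}1_{\mathcal A}]\le C,\qquad E[e^{bD_r}1_{\mathcal A}]\le C\exp\{br^2(\log p)^C/p\}.$$

**Proof:** Put $\theta=(\log p)^{-B_2}$, with $B_2$ large. Every bound below also holds with $b$ replaced by any one of a fixed finite set of multiples of $b$. We may therefore separate terms by Hölder's inequality.

For an $\mathcal F_{t-1}$-measurable row vector $u_t$, uniformity on the sphere gives $E[e^{\operatorname{Re}u_ty_t}\mid\mathcal F_{t-1}]\le e^{|u_t|^2/p}$. The resulting exponential supermartingale and the Cauchy–Schwarz inequality yield
$$E\bigl[e^{\operatorname{Re}\sum u_ty_t}1_{\mathcal A}\bigr]\le\Bigl(E\bigl[e^{4\sum|u_t|^2/p}1_{\mathcal A}\bigr]\Bigr)^{1/2}.\tag{3.7}$$

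Multiply (3.4) by $b^2/p$. The first term on the right becomes $\lesssim\theta^2p(L^2+S)/r$, which has a bounded exponential moment by Lemma 3.2. For the second term use (3.7) with $u_t=b^2v_t/p$. Here $\sum|u_t|^2/p\lesssim\theta^4pL^2/r$, and Lemma 3.2(ii) applies again. Hence
$$E\bigl[e^{b^2\sum|w_t|^2/p}1_{\mathcal A}\bigr]\le C.\tag{3.8}$$

Now
$$Q^+-Q=2\sum_{j\le\ell}m_j\sigma_j+\sum_{j\le\ell}j\sigma_j^2,\qquad D^+-D=2\operatorname{Re}\sum_{j\le\ell}\bar m_j\sigma_j+\sum_{j\le\ell}j|\sigma_j|^2,$$
and $[f,zs]=w_ty_t$. Each increment of $\operatorname{Re}Q$, $\operatorname{Im}Q$ or $D$ therefore has the form $\operatorname{Re}(u_ty_t)+\Psi_t$, where $|u_t|=2|w_t|$. When $\nu_t\le1/2$, (3.5) gives
$$|\Psi_t|\le2\|f\|_1\nu_t^2+4\ell\nu_t^2\lesssim r\nu_t^2.$$
The linear terms are controlled by (3.7) and (3.8).

For $D$, we have $\sum\Psi_t\lesssim rS$ on $\mathcal A$, and Lemma 3.2(iii) gives the stated bound.

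For $Q$, the remainder $\Psi_t$ is the real or imaginary part of a polynomial in $y_t$ without constant term. Multiplying $y_t$ by a scalar of modulus one does not change $\nu_t$. Hence $\Psi_t1\{\nu_t\le1/2\}$ has conditional mean zero. By Lemma 3.2(iii), it is conditionally subexponential with scale $\lesssim r/p$. Therefore
$$E\exp\Bigl\{\pm b\sum_t\Psi_t1\{\nu_t\le1/2\}\Bigr\}\le\exp\{b^2r^3(\log p)^C/p^2\}\le C.$$
This completes the proof.

It remains to control the traces $m_j$ with $j>\ell$. These can be large when eigenvalues approach the unit circle, but only a one-sided bound will be needed. In the next lemma all quantities refer to $T_r$.

**Lemma 3.5:**

(i) $-\operatorname{Re}\sum_{j\ge1}m_j^2/j\le CD_r\log p+p^{-5}$.

(ii) If $L\le1/10$, then $\sum_{j>\ell}(|m_j|+|m_j|^2)/j\le p^{-5}$.

**Proof:** List the nonzero eigenvalues, padded with zeros, as $z_1,\dots,z_r$. Let $J=\{a:|z_a|^{16r}\ge1/2\}$ and $q=|J|$. By the positivity of the Fejér kernel, the functions
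$$\rho_{a,N}(\zeta)=1+2\operatorname{Re}\sum_{j=1}^{N-1}(1-j/N)(z_a\zeta)^j$$
are nonnegative on the unit circle, and they have mean one.

Put $\rho=\sum_a\rho_{a,\ell}$ and $\rho_J=\sum_{a\in J}\rho_{a,\ell}$. Then $\|\rho-r\|_2^2\le2\ell D_r$. For $a\in J$, the terms with $j\le16r$ show that $\|\rho_{a,\ell}\|_2^2\ge2r$. Since $0\le\rho_J\le\rho$,
$$2rq\le\|\rho_J\|_2^2\le rq+\|\rho_J\|_2\sqrt{2\ell D_r}.$$
Thus $\|\rho_J\|_2^2\le8\ell D_r$ and $q\le4\ell D_r/r$. Let $\tilde m_j=\sum_{a\notin J}z_a^j$. By Parseval's identity, $\sum_{j\le\ell/2}|m_j-\tilde m_j|^2\le2\|\rho_J\|_2^2$, and so
$$\sum_{j\le\ell/2}|\tilde m_j|^2\le34\ell D_r,\qquad|\tilde m_j|\le r2^{-j/(16r)}.\tag{3.9}$$

The left side of (i) equals $\sum_{a,b}\log|1-z_az_b|$. With $\beta=e^{-1/r}$, we have $|1-\zeta|\le\beta^{-1/2}|1-\beta\zeta|$ for $|\zeta|\le1$. Apply this to the at most $2qr$ pairs $(a,b)$ that meet $J$. This gives
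$$\begin{aligned}\sum_{a,b}\log|1-z_az_b|&\le\sum_{a,b}\log|1-\beta z_az_b|+q+\sum_{a,b\notin J}\log\Bigl|\frac{1-z_az_b}{1-\beta z_az_b}\Bigr|\\&\le\sum_j\frac{\beta^j|m_j|^2}j+q+\frac1r\sum_j|\tilde m_j|^2.\end{aligned}$$
Part (i) follows from (3.9) and the choice of $\ell$.

For (ii), take $N=16r$. If $a\in J$, then $\rho_{a,N}>8r$ at $\zeta=\bar z_a/|z_a|$. On the other hand, summation by parts gives $\|\sum_{j\le i}m_j\zeta^j\|_\infty\le2iL$ for $i\le\ell$. Hence $\sum_a\rho_{a,N}\le r+64rL<8r$. So $J$ is empty, and the second bound in (3.9) completes the proof.

## 4. The Detection Threshold

We now prove the three parts of Theorem 1.1.

**Proof of (a):** Since $p/k\to\infty$, we may discard the end of the orbit and assume both $k^2r^3/p^2\to\infty$ and $kr=o(p)$. For $G=\Gamma^d$ with $d\in\{1,k\}$, let
$$W=\sum_{j=1}^r(x_0'G^jx_0)^2.$$
The test decides for $\Gamma^k$ when $W$ exceeds the midpoint of its two means.

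By invariance, $x_0$ may be replaced by an independent uniform unit vector $x$. Put $M_j=(G^j+G^{-j})/2$, $Y_j=x'M_jx$ and $\tau_j=\operatorname{tr}G^j$. We use the moment theorem of Diaconis and Shahshahani (1994); see also Diaconis and Evans (2001). It states that the mixed moments of the traces $\operatorname{tr}\Gamma^i$, $i\ge1$, of total degree at most $p/2$ in $\Gamma$, are those of independent normal variables with mean $1\{i\text{ even}\}$ and variance $i$. Every moment below has degree $O(kr)$, and so lies in this range.

First,
$$E[W\mid\Gamma]=\sum_{j=1}^r\frac{\tau_j^2+\tau_{2j}+p}{p(p+2)}.$$
Hence $EW\le Cr/p$ under both hypotheses, the two means differ by at least $ckr^2/p^2$, and
$$\operatorname{Var}E[W\mid\Gamma]\le Ck^2r^3/p^4.$$

Next, the Poincaré inequality on the sphere gives
$$E\operatorname{Var}(W\mid\Gamma)\le\frac{16}{p-1}E\Bigl|\sum_jY_jM_jx\Bigr|^2=\frac8{p-1}\sum_{i,j\le r}E\,Y_iY_j(Y_{i+j}+Y_{|i-j|}).$$
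The terms containing $Y_0=1$ sum to $EW$. Each remaining term has the form $EY_iY_jY_l$ with $i,j,l\ge1$, and
$$E[Y_iY_jY_l\mid\Gamma]=\frac{\tau_i\tau_j\tau_l+2(\tau_i\operatorname{tr}M_jM_l+\tau_j\operatorname{tr}M_iM_l+\tau_l\operatorname{tr}M_iM_j)+8\operatorname{tr}M_iM_jM_l}{p(p+2)(p+4)}.$$
The traces of products here are averages of $\tau$'s, with $\tau_0=p$. By the moment theorem, the numerator has expectation $O(p+kr)=O(p)$. Thus $E\operatorname{Var}(W\mid\Gamma)\le Cr/p^2$.

By Chebyshev's inequality, both error probabilities are at most
$$C\Bigl(\frac{p^2}{k^2r^3}+\frac1r\Bigr),$$
which tends to zero.

**Proof of (b):** The assumptions give $kr=o(p)$, so Theorem 2.2 and Section 3 apply. They also give
$$k^2r^3/p^2\le(\log p)^{-3A}.\tag{4.1}$$
We choose $A$ large compared with the absolute exponents in Section 3. By (2.6), it is enough to show that $E|h-1|\to0$, where $h=h_d(T_r)$ and $d\in\{1,k\}$. All the bounds used are uniform over procedures.

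Let $\mathcal A_1=\mathcal A\cap\{L\le1/10\}$. By Lemma 3.2, $L\to0$ in probability and $\Pr(\mathcal A_1)\to1$. On $\mathcal A_1$, (2.3) and Lemma 3.5(ii) give
$$h=\exp\{-\kappa Q_r+O(L)+o(1)\}.$$
By (4.1), $\kappa\le k$ is of smaller order than the largest $b$ allowed in Lemma 3.4. That lemma then shows that $\kappa Q_r\to0$ in probability and that $E[|h|^21_{\mathcal A_1}]$ is bounded. Hence $E[|h-1|1_{\mathcal A_1}]\to0$.

It remains to show that $E[|h|1_{\mathcal A_1^c}]\to0$. Lemma 3.2(i) at $z=\pm1$, together with (3.1), gives $E|H(T_r)|^4\le C$. By Lemma 3.5(i),
$$|h|\le2|H(T_r)|e^{CkD_r\log p}.$$
For any event $\mathcal B$, Hölder's inequality therefore gives
$$E[|h|1_{\mathcal B}]\le C\Bigl(E[e^{CkD_r\log p}1_{\mathcal B}]\Bigr)^{1/4}\Pr(\mathcal B)^{1/2}.\tag{4.2}$$

Take first $\mathcal B=\mathcal A\cap\{L>1/10\}$. By Lemma 3.4 and (4.1), the expectation on the right of (4.2) is at most $C\exp\{(p/r)(\log p)^{C-3A}\}$. By Lemma 3.2(ii),
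$$\Pr(\mathcal B)\le2\exp\{-p/(100r\log^{B_1}p)\}.$$
Since $p/r\ge p^{1/3}$, the right side of (4.2) tends to zero when $A$ is large.

Finally take $\mathcal B=\mathcal A^c$, which has probability at most $e^{-cp}$. By (3.2),
$$CkD_r\log p\le\frac{pL^2}{r\log^{B_1}p}+\frac{k^2r^3}p(\log p)^C.$$
By Lemma 3.2(ii) and (4.1), the expectation in (4.2) is $e^{o(p)}$. So (4.2) again tends to zero, and (b) is proved.

**Proof of (c):** Again $kr=o(p)$, and $n\sim p/2$. When the vectors are chosen in advance, we can take $T_r=\Delta_1\Pi$, where $\Pi$ is an $\mathcal F_0$-measurable orthogonal projection of rank $r$. Expand (2.3), as a symmetric function in infinitely many variables, in the form $h_d=\sum c_\lambda s_\lambda$. The coefficients are real, and $c_\emptyset=1$. Schur orthogonality and the content formula give
$$E|h_d(T_r)-1|^2=\sum_{\lambda\ne\emptyset}c_\lambda^2\frac{s_\lambda(1^r)}{s_\lambda(1^n)}=\sum_{\lambda\ne\emptyset}c_\lambda^2\prod_{(i,j)\in\lambda}\frac{r+j-i}{n+j-i},$$
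where the sums are over partitions with at most $r$ parts.

In $r$ variables, (2.2) has degree at most $2kr$ in each variable. Only partitions with $\lambda_1\le2kr$ therefore contribute, and each factor in the last product is at most $u=3kr/n$. It follows that
$$1+E|h_d(T_r)-1|^2\le\sum_\lambda c_\lambda^2u^{|\lambda|},$$
where the sum is now over all partitions.

Write (2.3) as $\prod_j\exp\{-(\kappa m_j^2+e_jm_j)/j\}$, with $|e_j|\le1$. In the Hall inner product the Schur functions are orthonormal, and the monomials in the $m_j$ have the same inner products as monomials in independent complex normals of variance $j$. Thus, with $Z$ standard complex normal,
$$\sum_\lambda c_\lambda^2u^{|\lambda|}=\prod_{j\ge1}E\Bigl|\exp\{-\kappa u^jZ^2-e_ju^{j/2}Z/\sqrt j\}\Bigr|^2\le\prod_{j\ge1}(1-4k^2u^{2j})^{-1/2}e^{u^j}.$$
Since $ku\to0$, the last product tends to one, and (c) follows from (2.6). This completes the proof of Theorem 1.1.

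We do not know whether the logarithmic factor in (b) is necessary. We conjecture that it is not, and that every procedure fails when $r=o((p/k)^{2/3})$. The argument above loses logarithms at several points, including the use of supremum norms in Lemma 3.1(ii) and the truncation at $\ell$, and does not settle this.
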